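# A Short Convergence Proof for Clustered Wireless Decentralized Federated Learning via a Single Telescoping Sum

Claude

*Autonomous unpublished manuscript*

**Abstract**—In clustered decentralized federated learning (DFL), gradients are summed over the air inside each cluster, and the cluster heads gossip once every $H$ iterations. Zheng, Liu, and Zhang stated, without proof, a mean-squared error bound for this protocol with an explicit $\mathcal O(1/t)$ leading term and an $\mathcal O(H^2\log t/t^2)$ remainder. We give a short, self-contained proof. It estimates the drift between clusters, expands one square, and telescopes the result. It needs no function-value descent lemma, no burn-in phase, and no preliminary convergence rate. The argument retains the stated constants, improves the remainder to an explicit $\mathcal O(H^2/t^2)$, and covers each device's model as well as the network-wide average.

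*Index Terms*—Decentralized federated learning, convergence analysis, periodic gossip, over-the-air computation.

## I. Introduction

Federated learning lets edge devices train a common model while their data stay local [1]. In wireless networks, over-the-air (OTA) computation lowers the cost of aggregation by letting the channel add the transmitted gradients [2]. Zheng, Liu, and Zhang [3] recently proposed a server-free design in which OTA aggregation runs inside clusters and a few backhaul links carry occasional gossip between the cluster heads. Their clustering rule rests on a convergence bound [3, Thm. 1] whose leading term involves the sampling and channel noise, but neither the gossip interval $H$ nor the backhaul topology. The proof is omitted in [3], and we know of no published one.

The closest arguments follow the perturbed-iterate method [4], which treats the average model as an inexact run of stochastic gradient descent (SGD). Stich [5] analyzes identical objectives under exact periodic averaging, and Koloskova et al. [6] analyze compressed gossip. Li et al. [7] allow heterogeneous objectives, but heterogeneity and $H^2$ then enter their $1/t$ term. Pu et al. [8] obtain a network-independent leading term for $H=1$ by bounding the iterates, deriving preliminary rates, and then refining them. Larsson and Michelusi [9] develop an alternative based on contraction mappings. The last two works do not assume bounded gradient moments, whereas [3] does.

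Three obstacles arise in adapting these arguments to [3]: (*a*) their descent or contraction estimates need stepsizes of order at most $1/L$, where $L$ is the smoothness constant, and the theorem imposes no such condition; (*b*) the usual way to avoid that condition, bounding the squared gradient by a constant, spoils the leading term; and (*c*) gossip preserves the *data-weighted* average, while the theorem concerns the *uniform* average. Passing between the two by the triangle inequality leaves a cross term of order $Ht^{-3/2}$, which exceeds the permitted remainder.

Two elementary observations remove these obstacles. First, the gradient norm is bounded both by a constant and by a Lipschitz estimate, and we bound its square by the *product* of the two. This settles (*a*) and (*b*) in one line. Second, the resulting recursion telescopes to the desired bound with a spare factor $\theta<1$, which pays for the change of average in (*c*).

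## II. System Model and Preliminaries

We use the setting of [3]. Device $n\in[N]$ has a nonempty dataset $\mathcal D_n$ and a loss $f_n:\mathbb R^d\to\mathbb R$. With $D=\sum_n|\mathcal D_n|$, the training objective is

$$
f(\mathbf x)=\sum_{n=1}^N\frac{|\mathcal D_n|}{D}f_n(\mathbf x). \tag{1}
$$

### A. Clustered Model Aggregation

The devices are partitioned into clusters $\mathcal C_1,\dots,\mathcal C_K$ with data fractions $p_k=\sum_{n\in\mathcal C_k}|\mathcal D_n|/D$. At iteration $t$, all members of $\mathcal C_k$ hold the model $\mathbf x_k^{(t)}$, so the network-wide average is $\overline{\mathbf x}^{(t)}=\sum_k\frac{|\mathcal C_k|}{N}\mathbf x_k^{(t)}$.

The heads are joined by a connected undirected graph $\mathcal H$, which [3] builds as a spanning tree. Write $k\sim l$ for adjacency in $\mathcal H$. The gossip matrix $\mathbf W$ acts on $\mathbf u\in\mathbb R^K$ by

$$
(\mathbf W\mathbf u)_k=u_k+\sum_{l\sim k}p_l(u_l-u_k). \tag{2}
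$$

The first iteration starts from $\mathbf x_k^{(1)}=\mathbf x^{(0)}$. For $t\ge1$, the protocol [3, Alg. 1] performs

$$
\mathbf x_k^{(t+1)}=\sum_{l}W^{(t)}_{kl}\big(\mathbf x_l^{(t)}-\eta_t\widehat{\mathbf g}_l^{(t)}\big), \tag{3}
$$

where $\mathbf W^{(t)}=\mathbf W$ if $H$ divides $t$, and $\mathbf W^{(t)}=\mathbf I$ otherwise. Here $\widehat{\mathbf g}_l^{(t)}$ is the gradient estimate at head $l$.

### B. Communication Model

As in [3], the channel state information (CSI) is given, and expectations are over mini-batches and receiver noise. The transceivers of [3, Eqs. (5)–(7)] invert the channels, so head $k$ obtains

$$
\widehat{\mathbf g}_k^{(t)}=\sum_{n\in\mathcal C_k}\frac{|\mathcal D_n|}{p_kD}\nabla f_n(\mathbf x_k^{(t)};\mathcal B_n^{(t)})+\boldsymbol\epsilon_k^{(t)}, \tag{4}
$$

where $\mathcal B_n^{(t)}$ is a mini-batch and $\boldsymbol\epsilon_k^{(t)}$ is the rescaled white Gaussian noise at the head.

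We make the usual conventions of this model explicit. Given the past, the devices sample their mini-batches independently. Given the past and the current mini-batches, the errors $\boldsymbol\epsilon_k^{(t)}$ have zero mean and are independent across heads. The OTA mean-squared error $\zeta_k^2$ carries no iteration index in [3], and we require only that $\mathbb E\|\boldsymbol\epsilon_k^{(t)}\|^2\le\zeta_k^2$ in each iteration. Section III-C covers iteration-dependent values.

### C. Preliminaries on Gossip Mixing

We need the standard mixing bound for reversible chains [10]: there is a $\rho\in(0,1)$, depending only on $\mathcal H$ and $\{p_k\}$, such that

$$
\sum_l\big|(\mathbf W^m)_{kl}-p_l\big|\le\frac{\rho^m}{\sqrt{p_{\min}}},\qquad k\in[K],\ m\ge0, \tag{5}
$$

where $p_{\min}=\min_kp_k$. We include its verification for completeness.

The matrix $\mathbf W$ fixes $\mathbf 1$ and is self-adjoint for $\langle\mathbf u,\mathbf u'\rangle_p=\sum_kp_ku_ku_k'$. In particular, it preserves $p$-weighted averages. For nonzero $\mathbf u$ with $\langle\mathbf u,\mathbf 1\rangle_p=0$,

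$$
\langle\mathbf u,(\mathbf I-\mathbf W)\mathbf u\rangle_p=\sum_{k<l,\ k\sim l}p_kp_l(u_k-u_l)^2\in\big(0,\|\mathbf u\|_p^2\big],
$$

because $\mathcal H$ is connected and the same sum over all pairs equals $\|\mathbf u\|_p^2$. Hence the eigenvalues of $\mathbf W$ on this subspace lie in $[0,\rho]$ for some $\rho\in(0,1)$. Every $\mathbf u\in\{\pm1\}^K$ therefore satisfies $\sqrt{p_k}\,|(\mathbf W^m\mathbf u)_k-\langle\mathbf u,\mathbf 1\rangle_p|\le\rho^m$. Maximizing over the signs gives (5).

## III. Performance Analysis

This section states the convergence bound, proves it, and relates the proof to earlier ones.

### A. Learning Convergence Bound

The two assumptions are those of [3].

**Assumption 1.** Every $f_n$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We denote the minimizer of (1) by $\mathbf x^*$.

**Assumption 2.** For all $t$, $k$, and $n\in\mathcal C_k$, the mini-batch gradient has conditional mean $\nabla f_n(\mathbf x_k^{(t)})$ given the past, and

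$$
\mathbb E\|\nabla f_n(\mathbf x_k^{(t)};\mathcal B_n^{(t)})-\nabla f_n(\mathbf x_k^{(t)})\|^2\le\sigma_n^2,\qquad
\mathbb E\|\nabla f_n(\mathbf x_k^{(t)};\mathcal B_n^{(t)})\|^2\le G^2 .
$$

These moment bounds concern only the iterates, not all of $\mathbb R^d$.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\eta_t=\frac{2}{\mu(t+a)}$ with any $a>0$. Put

$$
V=\sum_kp_k^2\zeta_k^2+\frac1{D^2}\sum_n|\mathcal D_n|^2\sigma_n^2,\qquad
M=\frac{H(1+H/a)(G+\zeta)}{(1-\rho)^2\sqrt{p_{\min}}},
$$

where $\zeta=\max_k\zeta_k$. Then, for every $t\ge2$,

$$
\mathbb E\|\overline{\mathbf x}^{(t)}-\mathbf x^*\|^2\le\frac{4Vt}{\mu^2(t+a-1)^2}+\frac{a^2\|\mathbf x^{(0)}-\mathbf x^*\|^2}{(t+a-1)^2}+\frac{96L^2M^2}{\mu^4(t-1)(t+a-1)}. \tag{6}
$$

The same bound holds for each $\mathbf x_k^{(t)}$.

When $a=\Omega(H)$, we have $M=\mathcal O(H)$, so the last term is $\mathcal O(H^2/t^2)$. The implied constant depends only on $L,\mu,G,\zeta,\rho,p_{\min}$, and an upper bound on $H/a$. Since $t+a-1>t+a-2>0$, inequality (6) implies the statement of [3, Thm. 1]:

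$$
\mathbb E\|\overline{\mathbf x}^{(t)}-\mathbf x^*\|^2\le\frac{4Vt}{\mu^2(t+a-2)^2}+\frac{a^2\|\mathbf x^{(0)}-\mathbf x^*\|^2}{(t+a-2)^2}+\mathcal O\Big(H^2\frac{\log t}{t^2}\Big).
$$

### B. Proof of Theorem 1

For random vectors, write $\langle\mathbf u,\mathbf u'\rangle_{\mathbb E}=\mathbb E[\mathbf u^{\mathsf T}\mathbf u']$ and $\|\mathbf u\|_{\mathbb E}=(\mathbb E\|\mathbf u\|^2)^{1/2}$. Let

$$
\mathbf y^{(t)}=\sum_kp_k\mathbf x_k^{(t)},\qquad r_t=\|\mathbf y^{(t)}-\mathbf x^*\|_{\mathbb E}.
$$

Since gossip preserves $p$-weighted averages,

$$
\mathbf y^{(t+1)}=\mathbf y^{(t)}-\eta_t\sum_kp_k\widehat{\mathbf g}_k^{(t)},\qquad \mathbf y^{(1)}=\mathbf x^{(0)}. \tag{7}
$$

**Drift between clusters.** Let $m_j$ be the number of multiples of $H$ in $\{j,\dots,t-1\}$. Unrolling (3) and (7) gives

$$
\mathbf y^{(t)}-\mathbf x_k^{(t)}=\sum_{j=1}^{t-1}\eta_j\sum_l\big((\mathbf W^{m_j})_{kl}-p_l\big)\widehat{\mathbf g}_l^{(j)} .
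$$

Group the indices $j$ by $q=\lfloor(t-j)/H\rfloor$. Each group has at most $H$ members, and these satisfy

$$
m_j\ge q,\qquad \frac{\eta_j}{\eta_t}=1+\frac{t-j}{j+a}\le(q+1)\Big(1+\frac Ha\Big).
$$

By (4), $\|\widehat{\mathbf g}_l^{(j)}\|_{\mathbb E}\le G+\zeta$. The triangle inequality and (5) now yield, for all $t\ge1$,

$$
\|\mathbf y^{(t)}-\mathbf x_k^{(t)}\|_{\mathbb E}\le\eta_t\frac{H(1+H/a)(G+\zeta)}{\sqrt{p_{\min}}}\sum_{q\ge0}(q+1)\rho^q=\eta_tM. \tag{8}
$$

**One iteration.** Let $\mathbf g=\sum_k\sum_{n\in\mathcal C_k}\frac{|\mathcal D_n|}{D}\nabla f_n(\mathbf x_k^{(t)})$. The difference $\sum_kp_k\widehat{\mathbf g}_k^{(t)}-\mathbf g$ is the sum of the sampling errors, weighted by $|\mathcal D_n|/D$, and the OTA errors, weighted by $p_k$. By Section II-B and Assumption 2, these errors are orthogonal in $\langle\cdot,\cdot\rangle_{\mathbb E}$ to one another and to $\mathbf y^{(t)}-\mathbf x^*-\eta_t\mathbf g$, which is determined by the past. Expanding the square in (7) thus gives

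$$
r_{t+1}^2\le r_t^2-2\eta_t\langle\mathbf y^{(t)}-\mathbf x^*,\mathbf g\rangle_{\mathbb E}+\eta_t^2\|\mathbf g\|_{\mathbb E}^2+\eta_t^2V. \tag{9}
$$

Smoothness and (8) give $\|\mathbf g-\nabla f(\mathbf y^{(t)})\|_{\mathbb E}\le\eta_tLM$. Since $\nabla f(\mathbf x^*)=\mathbf 0$, Assumption 1 then implies

$$
\langle\mathbf y^{(t)}-\mathbf x^*,\mathbf g\rangle_{\mathbb E}\ge\mu r_t^2-\eta_tLMr_t,\qquad
\|\mathbf g\|_{\mathbb E}\le L(r_t+\eta_tM). \tag{10}
$$

We also have $\|\mathbf g\|_{\mathbb E}\le G\le M$ by Assumption 2 and Jensen's inequality. Multiplying the two bounds on $\|\mathbf g\|_{\mathbb E}$ gives

$$
\|\mathbf g\|_{\mathbb E}^2\le LM(r_t+\eta_tM). \tag{11}
$$

Substituting (10) and (11) into (9), we obtain

$$
\begin{aligned}
r_{t+1}^2&\le(1-2\mu\eta_t)r_t^2+3\eta_t^2LMr_t+\eta_t^3LM^2+\eta_t^2V\\
&\le\Big(1-\frac32\mu\eta_t\Big)r_t^2+\eta_t^2V+\frac{11L^2M^2}{2\mu}\eta_t^3 .
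\end{aligned}\tag{12}
$$

The second line uses $3\eta_t^2LMr_t\le\frac{\mu\eta_t}{2}r_t^2+\frac{9L^2M^2}{2\mu}\eta_t^3$ and $L\ge\mu$. No restriction on the size of $\eta_t$ was needed.

**Telescoping.** Set $c=44L^2M^2/\mu^4$. Apply (12) at iteration $j$ and multiply by $s^3$, where $s=j+a>1$. Since $s^3(1-3/s)\le(s-1)^3$,

$$
(j+a)^3r_{j+1}^2\le(j+a-1)^3r_j^2+\frac{4V}{\mu^2}(j+a)+c. \tag{13}
$$

Fix $t\ge2$, and put $S=t+a-1$ and $\theta=\frac{S+a}{2S}\in(\frac12,1)$. Then

$$
a\le\theta S,\qquad \sum_{j=1}^{t-1}(j+a)=t\theta S-a,\qquad t-1\le2\theta S .
$$

Summing (13) over $j=1,\dots,t-1$ therefore gives

$$
S^3r_t^2\le\theta S\Big(a^2r_1^2+\frac{4Vt}{\mu^2}+2c\Big). \tag{14}
$$

Finally, $1-\theta=\frac{t-1}{2S}$ and $\eta_t\le\frac{2}{\mu S}$. By (8), the Cauchy–Schwarz inequality, and (14),

$$
\begin{aligned}
\mathbb E\|\mathbf x_k^{(t)}-\mathbf x^*\|^2&\le(r_t+\eta_tM)^2\le\frac{r_t^2}{\theta}+\frac{\eta_t^2M^2}{1-\theta}\\
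&\le\frac{4Vt}{\mu^2S^2}+\frac{a^2r_1^2}{S^2}+\frac{2c}{S^2}+\frac{8M^2}{\mu^2(t-1)S}.
\end{aligned}
$$

Here $r_1=\|\mathbf x^{(0)}-\mathbf x^*\|$. Because $S\ge t-1$ and $L\ge\mu$, the last two terms total at most $96L^2M^2/(\mu^4(t-1)S)$. This proves (6) for each $\mathbf x_k^{(t)}$, and convexity of the squared norm extends it to $\overline{\mathbf x}^{(t)}$. ∎

### C. Discussion

**Relation to earlier proofs.** Tracking a virtual average together with an $\mathcal O(\eta_tH)$ drift bound is the plan of [5], which builds on [4]. Unrolling the drift against the rows of $\mathbf W^m$ is classical [11], and the stepsize-ratio estimate behind (8) also appears in [12]. The factor $1-\frac32\mu\eta_t$ occurs in [8, Lemma 6] under a stepsize restriction. Cubic telescoping weights are used in [13] and, through it, in [5, Lemma 3.4].

The simplification comes from (11) and the use of $\theta$. Estimate (11) replaces the function-value descent lemma [5, Lemma 3.1] and the gradient-step contraction [8, Lemmas 2 and 5]. Those analyses take a stepsize offset of order at least $L/\mu$ and $L^2/\mu^2$, respectively. In contrast, (12) holds from the first iteration for every $a>0$, even when its coefficient of $r_t^2$ is negative. Its $\eta_t^2$ term is already exactly $V$, so one summation suffices. The factor $\theta$ in (14) then absorbs the cross term without enlarging either of the two stated constants.

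**Time-varying CSI.** The bound at time $t$ uses only the iterations $j<t$. Suppose that their OTA errors are $\zeta_{k,j}^2$, and let $V_j$ be the corresponding value of $V$. Define $M$ with $\zeta=\max_{k,\,j<t}\zeta_{k,j}$. Then (13) holds with $V_j$ in place of $V$. Consequently, (6) holds with $V$ equal to the weighted mean $\sum_{j<t}(j+a)V_j\big/\sum_{j<t}(j+a)$. The leading term thus depends on a time average of $\sum_kp_k^2\zeta_{k,j}^2$, the quantity that motivates the clustering objective of [3].

## IV. Conclusions

We proved the convergence theorem stated in [3] for clustered DFL with OTA aggregation and periodic gossip. Multiplying two bounds on the gradient norm gives a recursion that needs no small-stepsize condition, and a single telescoping sum solves it. The resulting bound is explicit, has no logarithmic factor, and holds at every device for arbitrary dataset sizes.
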